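# A short convergence proof of the generalized asymmetric forward-backward-adjoint algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Chen, Yu and Zhang proved that, under an explicit stepsize condition, the generalized asymmetric forward-backward-adjoint algorithm (G-AFBA) converges for every finite-dimensional convex-concave problem with bilinear coupling that has a saddle-point. We give a short, self-contained proof of this theorem, with the same hypotheses and the full range of parameters. We write each iteration as a residual step with a matrix whose symmetry and positive definiteness are visible from its formula. One application of Young's inequality then gives the required decrease under the published stepsize condition. No singular value decomposition or definiteness test for block matrices is needed. The same inequality yields the known ergodic and non-ergodic sublinear rates, and the known linear rate under a calmness condition.

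**Keywords:** Saddle-point problem, asymmetric forward-backward-adjoint algorithm, Fejér monotonicity, convergence rate

**AMS subject classifications.** 65K10, 90C25, 47H05

## 1 Introduction

We study the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y) \tag{1.1}$$

on finite-dimensional real Euclidean spaces $\mathcal X$ and $\mathcal Y$. Our standing assumptions are those of [1]: the functions $f:\mathcal X\to(-\infty,\infty]$ and $g:\mathcal Y\to(-\infty,\infty]$ are proper, convex and lower semicontinuous, $K:\mathcal X\to\mathcal Y$ is linear, and a saddle-point exists.

### 1.1 Notation

We write $u=(x,y)$ for points of $\Omega=\mathcal X\times\mathcal Y$, and $\Omega^*$ for the set of saddle-points. The adjoint of $K$ is $K^\top$, the identity is $\mathbf I$, and $L=\|K\|^2$ is the spectral radius of $K^\top K$. A symmetric positive definite $H$ induces the norm $\|u\|_H=\sqrt{\langle u,Hu\rangle}$ and the distance $\operatorname{dist}_H$. The proximal point $z=\operatorname{prox}_{\tau h}(v)$ minimizes $h+\frac1{2\tau}\|\cdot-v\|^2$; equivalently, $(v-z)/\tau\in\partial h(z)$.

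### 1.2 Related work

The methods relevant here begin each iteration with the two proximal steps

$$\begin{cases}
\widetilde x^k=\operatorname{prox}_{\tau f}\big(x^k-\tau K^\top y^k\big),\\
\widetilde y^k=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K[\widetilde x^k+\alpha(\widetilde x^k-x^k)]\big).
\end{cases}\tag{1.2}$$

Chambolle and Pock [3] take $(\widetilde x^k,\widetilde y^k)$ as the next iterate and prove convergence for $\alpha=1$ and $\tau\sigma L<1$. In that case the method is a proximal point iteration in a weighted norm, as He and Yuan [5] observed. Other values of $\alpha$ in this uncorrected scheme are studied in [2, 10]. He, Ma, Xu and Yuan [4] add a correction of the dual variable and obtain convergence for $(1-\alpha+\alpha^2)\tau\sigma L<1$.

Corrections of both variables occur in the asymmetric forward-backward-adjoint splitting of Latafat and Patrinos [6]. Their primal-dual family has the same predictor and update direction as (1.3) below, with a variable steplength. Its metric is a weighted harmonic mean of two auxiliary block metrics. A version with constant steplength is treated in [7], which we cite from memory. Shen et al. [8] place this family in a variable metric form of the hybrid proximal extragradient framework of Solodov and Svaiter [9].

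Bai, Chen, Yu and Zhang [1] prove convergence with unit steplength under the scalar condition (1.4) below. They use a prediction-correction framework in which two block matrices must be shown to be positive definite. This is done through the singular value decomposition (SVD) of $K$, and it is the main technical step of their proof.

### 1.3 The algorithm and contribution

Let $\alpha,\mu\in[0,1]$ and $\tau,\sigma>0$. From an arbitrary $u^0\in\Omega$, the algorithm performs (1.2) followed by

$$\text{(G-AFBA)}\quad\begin{cases}
x^{k+1}=\widetilde x^k-(1-\alpha)\mu\,\tau K^\top(\widetilde y^k-y^k),\\
y^{k+1}=\widetilde y^k+(1-\alpha)(1-\mu)\,\sigma K(\widetilde x^k-x^k).
\end{cases}\tag{1.3}$$

With $m=(1-\mu+\mu^2)(1-\alpha)^2$, the stepsize condition [1, (1.9)] reads

$$\frac1{\tau\sigma}>\iota L,\qquad \iota:=\frac{\alpha+m+\sqrt{(\alpha-m)^2+4\alpha(1-\alpha)^2}}2. \tag{1.4}$$

The main theorem [1, Theorem 3.1] states that (1.4) implies convergence to a saddle-point. Three comments describe our proof of it.

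(I) **An explicit positive matrix.** Formula (2.6) gives the inverse of the metric as a sum of two positive semidefinite terms, for all $\alpha$ and $\mu$ at once. It replaces both the SVD argument of [1] and the two auxiliary metrics of [6].

(II) **A scalar proof of descent.** After the rearrangement (2.2), the decrease at each iteration follows from one application of Young's inequality. It uses no information about $K$ other than its norm.

(III) **One inequality for convergence and rates.** Substitutions in (2.5) give Theorems 3.1–3.4 of [1]. We use only basic properties of subdifferentials and proximal maps, and no external convergence theorem.

| Task | Proof in [1] | Present proof |
|---|---|---|
| The metric is symmetric positive definite | Nonsingularity of three block matrices, a congruence, an SVD, determinant tests | Read off from (2.6) |
| The decrease is positive | A second SVD analysis, with details omitted | Young's inequality |
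| Step lengths are nonincreasing | A separate lemma | A substitution in (2.5) |

Table 1: The main steps of the two proofs.

The convergence statements, the norm and the concluding Fejér argument are known. Our contribution is the shorter derivation in (I)–(III). The adaptive and stochastic variants in [1] are not considered.

### 1.4 Organization of the paper

Section 2 proves the basic inequality, and Section 3.1 completes the proof of the main theorem. Sections 3.2 and 3.3 derive the rates. Section 4 relates the argument to earlier analyses.

## 2 Preliminaries

We first restate the problem and the stepsize condition. We then prove an inequality that involves neither $f$ nor $g$.

### 2.1 Reformulation of the problem and the stepsize condition

By the definition of a subgradient, $u\in\Omega^*$ if and only if $0\in\mathcal F(u)$, where

$$\mathcal F(u):=\big(\partial f(x)+K^\top y\big)\times\big(\partial g(y)-Kx\big).$$

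The subdifferentials $\partial f$ and $\partial g$ are monotone and have closed graphs, and the linear part of $\mathcal F$ is skew-symmetric. Hence $\mathcal F$ has a closed graph and

$$\langle d-d',u-u'\rangle\ge0\qquad\text{whenever } d\in\mathcal F(u),\ d'\in\mathcal F(u'). \tag{2.1}$$

Next, put $a=(1-\alpha)\mu$ and $b=(1-\alpha)(1-\mu)$. Then $a,b\ge0$, $a+b+\alpha=1$ and $m=(1-\alpha)^2-ab$. By the quadratic formula, $\iota$ is the larger root of

$$\begin{aligned}
\varphi(t)&:=(t-\alpha)(t-m)-\alpha(1-\alpha)^2\\
&=t^2-(1-ab-a\alpha-b\alpha)\,t-ab\alpha\\
&=(t-a)(t+b\alpha)-(1-a)^2t.
\end{aligned}\tag{2.2}$$

Since $\varphi(\alpha)\le0$, we have $\iota\ge\alpha$. Under (1.4) we can therefore fix a number $t$, slightly larger than $\iota$, such that

$$t>\alpha,\qquad \varphi(t)>0,\qquad t\tau\sigma L<1. \tag{2.3}$$

### 2.2 A matrix and its properties

For $r=(p,q)\in\Omega$, define two linear maps by

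$$d(r)=\begin{pmatrix}\frac1\tau p-K^\top q\\[2pt] \frac1\sigma q-\alpha Kp\end{pmatrix},\qquad
e(r)=\begin{pmatrix}a\tau K^\top q\\[2pt] -b\sigma Kp\end{pmatrix}. \tag{2.4}$$

They will give the residual of (1.2) and the correction in (1.3), respectively.

**Proposition 2.1** *Under (1.4), there are a symmetric positive definite matrix $H$ and a constant $\varepsilon>0$ such that*

$$\|w+r\|_H^2-\|w+e(r)\|_H^2\ \ge\ 2\langle d(r),w\rangle+\varepsilon\|r\|^2,\qquad\forall\, w,r\in\Omega. \tag{2.5}$$

**Proof.** By (2.3), $P=\frac1\tau\mathbf I-\alpha\sigma K^\top K$ is positive definite. Let $B=[\,\mathbf I\ \ \sigma K^\top]$ and

$$S=\begin{bmatrix}a\tau\mathbf I&0\\0&\sigma\mathbf I\end{bmatrix}+(1-a)\,B^\top P^{-1}B. \tag{2.6}$$

Both terms are symmetric positive semidefinite. If $\langle u,Su\rangle=0$, then $y=0$, and then $a\tau\|x\|^2+(1-a)\|x\|_{P^{-1}}^2=0$ gives $x=0$. So $H:=S^{-1}$ exists and is symmetric positive definite.

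Write $d=d(r)$ and $e=e(r)$. The terms in $q$ cancel in $Bd$, leaving $Bd=Pp$. Since $1-a-\alpha=b$, it follows that

$$Sd=\begin{pmatrix}ap-a\tau K^\top q\\ q-\alpha\sigma Kp\end{pmatrix}+(1-a)\begin{pmatrix}p\\ \sigma Kp\end{pmatrix}=r-e. \tag{2.7}$$

The left-hand side of (2.5), a difference of squares, therefore equals

$$\langle H(r-e),\,2w+r+e\rangle=2\langle d,w\rangle+\langle d,r+e\rangle .$$

By (2.4) and $b+\alpha=1-a$, the last term is

$$\langle d,r+e\rangle=\frac1\tau\|p\|^2+b\alpha\sigma\|Kp\|^2+\frac1\sigma\|q\|^2-a\tau\|K^\top q\|^2-2(1-a)\langle Kp,q\rangle .$$

We insert Young's inequality

$$2(1-a)\langle Kp,q\rangle\le\sigma(t+b\alpha)\|Kp\|^2+\frac{(1-a)^2}{\sigma(t+b\alpha)}\|q\|^2,$$

and then the bounds $\|Kp\|^2\le L\|p\|^2$ and $\tau\|K^\top q\|^2\le\tau L\|q\|^2\le\|q\|^2/(t\sigma)$. This gives

$$\langle d,r+e\rangle\ \ge\ \frac{1-t\tau\sigma L}{\tau}\,\|p\|^2+\frac1\sigma\Big(1-\frac at-\frac{(1-a)^2}{t+b\alpha}\Big)\|q\|^2 .$$

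By (2.2), the expression in parentheses equals $\varphi(t)/[t(t+b\alpha)]$. Both coefficients are thus positive by (2.3), and we take $\varepsilon$ to be the smaller one. □

## 3 Convergence analysis

Throughout this section, $H$ and $\varepsilon$ are those constructed in Proposition 2.1. Set

$$\widetilde u^k=(\widetilde x^k,\widetilde y^k),\qquad r^k=(p^k,q^k)=u^k-\widetilde u^k,\qquad d^k=(d^k_x,d^k_y)=d(r^k).$$

The proximal steps (1.2) mean that $\frac1\tau p^k-K^\top y^k\in\partial f(\widetilde x^k)$ and $\frac1\sigma q^k+K(\widetilde x^k-\alpha p^k)\in\partial g(\widetilde y^k)$, that is,

$$d_x^k-K^\top\widetilde y^k\in\partial f(\widetilde x^k),\qquad d_y^k+K\widetilde x^k\in\partial g(\widetilde y^k). \tag{3.1}$$

Together with (1.3), this puts G-AFBA in the form

$$u^k=\widetilde u^k+r^k,\qquad u^{k+1}=\widetilde u^k+e(r^k),\qquad d^k\in\mathcal F(\widetilde u^k). \tag{3.2}$$

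### 3.1 Global convergence

**Theorem 3.1** *Let $\alpha,\mu\in[0,1]$, and let $\tau,\sigma>0$ satisfy (1.4). For every $u^0\in\Omega$, the sequences $\{u^k\}$ and $\{\widetilde u^k\}$ converge to the same saddle-point $u^\infty$ of (1.1).*

**Proof.** Let $u^*\in\Omega^*$. By (2.1), $\langle d^k,\widetilde u^k-u^*\rangle\ge0$. Thus (2.5) with $w=\widetilde u^k-u^*$ and $r=r^k$ gives

$$\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-\varepsilon\|r^k\|^2. \tag{3.3}$$

Hence $\{u^k\}$ is bounded and $r^k\to0$, so $d^k\to0$ as well. Choose a subsequence $u^{k_j}\to u^\infty$. Then $(\widetilde u^{k_j},d^{k_j})\to(u^\infty,0)$, and $u^\infty\in\Omega^*$ because the graph of $\mathcal F$ is closed. By (3.3), the sequence $\|u^k-u^\infty\|_H$ is nonincreasing. It tends to zero along a subsequence, so $u^k\to u^\infty$ and $\widetilde u^k=u^k-r^k\to u^\infty$. □

This completes the proof of the main theorem. The rest of the section concerns rates.

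### 3.2 Sublinear rate of convergence

We begin with the primal-dual gap at averaged iterates. The average below has $T+1$ terms, so we use the factor $1/(T+1)$ where [1, (3.12)] prints $1/T$.

**Theorem 3.2** *Assume (1.4). For integers $T,\kappa\ge0$, let $(x_T,y_T)=\frac1{T+1}\sum_{k=\kappa}^{T+\kappa}\widetilde u^k$. Then*

$$\mathcal L(x_T,y)-\mathcal L(x,y_T)\le\frac{\|u^\kappa-u\|_H^2}{2(T+1)},\qquad\forall\, u\in\Omega.$$

**Proof.** We may assume that $f(x)$ and $g(y)$ are finite, since otherwise the left-hand side is $-\infty$. Add the two subgradient inequalities given by (3.1), and then apply (2.5) with $w=\widetilde u^k-u$ and $r=r^k$:

$$\mathcal L(\widetilde x^k,y)-\mathcal L(x,\widetilde y^k)\le\langle d^k,\widetilde u^k-u\rangle\le\tfrac12\|u^k-u\|_H^2-\tfrac12\|u^{k+1}-u\|_H^2 .$$

The left-hand side is convex in $\widetilde u^k$, and the right-hand side telescopes. Averaging over $k=\kappa,\dots,T+\kappa$ proves the claim. □

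Because $d(\cdot)$ and $e(\cdot)$ are linear, (2.5) also applies to the difference of two iterations. This gives the non-ergodic rate.

**Theorem 3.3** *Assume (1.4). Then $\|u^k-u^{k+1}\|_H$ is nonincreasing, and there is $c_0>0$ such that, for all integers $T,\kappa\ge0$,*

$$\|u^{T+\kappa}-u^{T+\kappa+1}\|_H^2\le\frac{\|u^\kappa-u^*\|_H^2}{c_0(T+1)},\qquad\forall\, u^*\in\Omega^*.$$

**Proof.** Take $w=\widetilde u^k-\widetilde u^{k+1}$ and $r=r^k-r^{k+1}$. By (3.2), $w+r=u^k-u^{k+1}$ and $w+e(r)=u^{k+1}-u^{k+2}$. By (2.1), $\langle d(r),w\rangle\ge0$. So (2.5) gives the first assertion.

Since $u^k-u^{k+1}=r^k-e(r^k)$ is a fixed linear function of $r^k$, there is $c_0>0$ with $c_0\|u^k-u^{k+1}\|_H^2\le\varepsilon\|r^k\|^2$ for all $k$. Summing (3.3) yields

$$c_0\sum_{k=\kappa}^{T+\kappa}\|u^k-u^{k+1}\|_H^2\le\|u^\kappa-u^*\|_H^2,$$

and the last of these $T+1$ terms is the smallest. □

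By (2.7), $d^k=H(u^k-u^{k+1})$. The optimality residual therefore satisfies $\|d^k\|^2=\mathcal O(1/k)$.

### 3.3 Linear rate of convergence

As in [1], the calmness assumption is stated for the mapping

$$R(u)=\big(x-\operatorname{prox}_f(x-K^\top y),\ \ y-\operatorname{prox}_g(y+Kx)\big).$$

**Theorem 3.4** *Assume (1.4), and let $u^\infty$ be the limit in Theorem 3.1. Suppose that, for some $\theta>0$, the bound $\operatorname{dist}(u,\Omega^*)\le\theta\|R(u)\|$ holds in a neighborhood of $u^\infty$. Then there is $\xi\in(0,1)$ such that, for all $k\ge0$,*

$$\operatorname{dist}_H(u^{k+1},\Omega^*)\le\xi\operatorname{dist}_H(u^k,\Omega^*)
\quad\text{and}\quad
\|u^k-u^\infty\|_H\le2\xi^k\operatorname{dist}_H(u^0,\Omega^*).$$

**Proof.** By (3.1),

$$\widetilde x^k=\operatorname{prox}_f(\widetilde x^k-K^\top\widetilde y^k+d_x^k),\qquad
\widetilde y^k=\operatorname{prox}_g(\widetilde y^k+K\widetilde x^k+d_y^k).$$

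Proximal maps are nonexpansive, so $\|R(\widetilde u^k)\|\le\|d^k\|$. Since $\widetilde u^k\to u^\infty$, we obtain $\operatorname{dist}(u^k,\Omega^*)\le\|r^k\|+\theta\|d(r^k)\|$ for all large $k$. Hence, for some $C>\sqrt\varepsilon$ and all large $k$,

$$\operatorname{dist}_H(u^k,\Omega^*)\le C\|r^k\|.$$

Enlarging $C$ covers the finitely many remaining indices, because $r^k=0$ implies $u^k\in\Omega^*$ by (3.2).

Fix $k$, and let $u^*$ be a point of the closed set $\Omega^*$ nearest to $u^k$ in the $H$-norm. Then (3.3) gives the first estimate with $\xi=\sqrt{1-\varepsilon/C^2}$. Applied at all later indices, (3.3) also gives $\|u^\infty-u^*\|_H\le\|u^k-u^*\|_H$. Thus $\|u^k-u^\infty\|_H\le2\operatorname{dist}_H(u^k,\Omega^*)$, and the second estimate follows. □

## 4 Connections with other related analyses

The following observations are not used in the proofs above.

- **Case 1 (The matrices of [1]).** In the notation of [1, Section 2.2], $d(r)=Qr$ and $r-e(r)=Mr$. If $d(r)=0$, then $Bd=Pp$ gives $p=0$, and hence $q=0$. So $Q$ is invertible, and (2.7) shows that $H=QM^{-1}$. Our rates therefore hold in the same norm as those of [1]. No other choice of $H$ can satisfy (2.5): both sides are affine in $w$, so their linear parts must agree, which forces $H(r-e(r))=d(r)$.

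- **Case 2 (The dual correction of [4]).** For $\mu=0$ we have $a=0$. Formula (2.6) is then the inverse form of the block diagonalization in [4, Proposition 4.1], where the matrix $P$ already appears. Thus (2.6) extends that factorization to corrections of both variables.

- **Case 3 (Extragradient steps).** By (2.7) and (3.2), G-AFBA is the iteration $u^{k+1}=u^k-Sd^k$ with $d^k\in\mathcal F(\widetilde u^k)$. The idea of stepping along such a residual comes from [9], and it is used for the present family in [6] and [8, Proposition 6]. In [6, (76) and Lemma 5.3], the matrix that multiplies the residual has the form $\mu S_1^{-1}+(1-\mu)S_2^{-1}$ for two block operators $S_1$ and $S_2$. To reach Theorem 3.1 by that route, one must prove that both operators are positive, identify the resulting direction with that of (1.3), and check that (1.4) permits unit steplength. Proposition 2.1 replaces all three tasks.

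## References

Statement and equation numbers for [4], [6] and [8] refer to their arXiv versions.

[1] J. Bai, Y. Chen, X. Yu, H. Zhang, *Generalized asymmetric forward-backward-adjoint algorithms for convex-concave saddle-point problem*, Optimization Online, https://optimization-online.org/wp-content/uploads/2023/09/AFBA_revised.pdf.

[2] S. Banert, M. Upadhyaya, P. Giselsson, *The Chambolle-Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998, (2023).

[3] A. Chambolle, T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[4] B. He, F. Ma, S. Xu, X. Yuan, *A generalized primal-dual algorithm with improved convergence condition for saddle point problems*, SIAM J. Imaging Sci., 15 (2022), pp. 1157–1183; arXiv:2112.00254.

[5] B. He, X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM J. Imaging Sci., 5 (2012), pp. 119–149.

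[6] P. Latafat, P. Patrinos, *Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators*, Comput. Optim. Appl., 68 (2017), pp. 57–93; arXiv:1602.08729.

[7] P. Latafat, P. Patrinos, *Primal-dual proximal algorithms for structured convex optimization: a unifying framework*, in Large-Scale and Distributed Optimization, Lecture Notes in Math. 2227, Springer, (2018), pp. 97–120.

[8] L. Shen, P. Sun, Y. Wang, W. Liu, T. Zhang, *An algorithmic framework of variable metric over-relaxed hybrid proximal extra-gradient method*, Proc. ICML, PMLR 80, (2018); arXiv:1805.06137.

[9] M. Solodov, B. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[10] M. Upadhyaya, *The Chambolle-Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$*, arXiv:2604.06423, (2026).
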